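# Less Independence, Fewer Samples: Testing Convexity of Figures on a Random Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how dependence among sample points affects the cost of testing whether a black object on a white background is convex. Berman, Murzabulatov, and Raskhodnikova showed that $\Theta(\epsilon^{-4/3})$ independent uniform samples are necessary and sufficient for testing with 1-sided error. They also proved a lower bound of $\Omega(\epsilon^{-5/4})$ for 2-sided error.

We show that the sample complexity with *pairwise* independent uniform samples is $\Theta(\epsilon^{-5/4})$, for both kinds of error. The upper bound comes from a geometric theorem: if a figure is $\epsilon$-far from convex, then a single random lattice with $O(\epsilon^{-5/4})$ points is likely to have a white point in the convex hull of its black points. The gain is specific to pairwise independence: with 3-wise independent samples, 1-sided error again requires $\Omega(\epsilon^{-4/3})$ points.

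## 1 Introduction

Pairwise independence is normally used to save random bits, at some cost in accuracy [8]. We investigate whether it can save *samples* in testing convexity.

We use the model of Berman, Murzabulatov, and Raskhodnikova [4, 5]. A *figure* $(U,C)$ is given by a compact convex set $U\subset\mathbb R^2$ of area 1 and a measurable set $C\subseteq U$. Points of $C$ are *black*, and all other points of the plane are *white*. The figure is *$\epsilon$-far from convex* if $C$ differs from every convex set in area at least $\epsilon$. A point set contains a *witness* if one of its white points lies in the convex hull of its black points.

**Definition 1.1.** *A $k$-wise independent $\epsilon$-tester with $s$ samples draws points $x_1,\dots,x_s$ from a distribution of its choice, fixed in advance, under which every $k$ of the points are independent and uniform in $U$. It then learns their colors. It must accept convex figures and reject $\epsilon$-far figures, each with probability at least $2/3$. It has 1-sided error if it accepts every convex figure with probability 1.*

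The *uniform* testers of [4, 5] are the case $k=s$. With 1-sided error, their sample complexity is $\Theta(\epsilon^{-4/3})$ [4]. With 2-sided error, they need $\Omega(\epsilon^{-5/4})$ samples, whereas $O(\epsilon^{-1})$ adaptive queries suffice [5]. Convexity testing has also been studied for pixel images [16] and in high dimensions [15, 7, 6].

The two lower bounds have different causes. Both use about $\epsilon^{-1/2}$ regions of area $\epsilon^{3/2}$. The exponent $5/4$ is the price of getting two samples into one region, and $4/3$ is the price of getting three. Pairwise independence fixes the first price but says nothing about the second. This raises a question that does not seem to have been considered. Can a sample that looks independent on pairs test convexity faster than a truly independent one?

### 1.1 Our Results

It can, and the exponent $5/4$ is exact. We give a pairwise independent tester with 1-sided error and $O(\epsilon^{-5/4})$ samples (Theorem 3.1). No pairwise independent tester does better, even with 2-sided error (Theorem 4.1). With 3-wise independence, the 1-sided complexity returns to $\Theta(\epsilon^{-4/3})$ (Theorem 4.2).

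| Uniform samples | Error | Previous work [4, 5] | This work |
|---|---|---|---|
| Independent | 1-sided | $\Theta(\epsilon^{-4/3})$ | |
| 3-wise independent | 1-sided | $O(\epsilon^{-4/3})$ | $\Theta(\epsilon^{-4/3})$ |
| Pairwise independent | 1- or 2-sided | $O(\epsilon^{-4/3})$ | $\Theta(\epsilon^{-5/4})$ |

Table 1: Sample complexity of testing convexity.

The upper bound is our main contribution. The lower bounds are short adaptations of those in [4, 5].

### 1.2 Connection to Digital Images

Our tester digitizes the figure on one random lattice and checks whether the resulting image is digitally convex, in the sense of [10]. Bárány and Matoušek [3] studied how well the points of a randomly placed lattice approximate a convex body. We ask how fine the lattice must be to expose an arbitrary set that is far from convex.

A randomly translated axis-parallel square grid needs $n=\Omega(\epsilon^{-2})$ points. To see this, take a horizontal strip of height $3\epsilon$ in the unit square and color its two outer thirds black. For each $x$ in the left third, one of $x$, $x+(\frac13,0)$, $x+(\frac23,0)$ must change color, so the figure is $\epsilon$-far from convex. Yet the grid meets the strip with probability at most $3\epsilon\sqrt n$. We show that an arbitrarily slight random linear distortion of the grid reduces the requirement to $O(\epsilon^{-5/4})$ (Corollary 2.12).

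### 1.3 Our Techniques

A lattice that contains $z$ and $z+v$ contains the whole progression $z+\mathbb Zv$, so the third point of a collinear witness is free. We therefore look for many pairs $(z,v)$ whose progression contains the pattern black, white, black.

We find them by comparing the figure with a convex set $K$ that maximizes area minus a large multiple of white area. For most misclassified points $z$, the useful vectors $v$ fill a constant fraction of a rectangle shaped like a Macbeath region of $K$. These regions are a classical tool in convex geometry [14, 12, 2]. Black points far from $K$ are handled with the central points of [4, 5].

All points of a lattice share the same difference vectors, so the events we count are dependent. An arithmetic estimate bounds their correlations and gives a constant probability of success. Finally, we amplify this probability within a single lattice by averaging over its sublattices.

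## 2 The Lattice Tester for Convexity

A *lattice of density $n$* is a set $L=n^{-1/2}g\mathbb Z^2$ with $g\in\mathrm{SL}_2(\mathbb R)$. These lattices carry a unique $\mathrm{SL}_2(\mathbb R)$-invariant probability measure, the *Haar measure*. A *random grid of density $n$* is $\Lambda=L+t$, where $L$ is Haar distributed and $t$ is uniform in $\mathbb R^2/L$. Its distribution is invariant under affine maps of determinant 1.

**Theorem 2.1.** *For every $\delta>0$ there is a constant $c_\delta$ with the following property. If $\epsilon\in(0,1/2)$, the figure $(U,C)$ is $\epsilon$-far from convex, and $n\ge c_\delta\epsilon^{-5/4}$, then a random grid of density $n$ contains a witness with probability at least $1-\delta$.*

Every witness lies in $U$, and convex figures have none. Hence the theorem shows that Algorithm 1 tests convexity with 1-sided error.

> **Algorithm 1:** Lattice tester for convexity.
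>
> **input:** parameter $\epsilon\in(0,1/2)$; access to a figure $(U,C)$.
>
> 1. Draw a random grid $\Lambda$ of density $n=c_{1/3}\,\epsilon^{-5/4}$.
> 2. Obtain the colors of all points of $\Lambda\cap U$.
> 3. If a white point lies in the convex hull of the black points, **reject**. Otherwise, **accept**.

We write $|X|$ for area, $\#X$ for cardinality, $\|v\|$ for length, and $B(o,r)$ for a disk. The notation $a\lesssim b$ means $a=O(b)$ with an absolute constant. A random grid almost surely misses any given null set, so we may assume that $C$ is Borel.

### 2.1 Preliminaries on Random Lattices

A nonzero vector of $L$ is *primitive* if it is not a multiple $jv$ with $v\in L$ and integer $j\ge2$. For $\lambda\ne0$ and $\beta\in[0,1)$, let $L_{\lambda,\beta}$ be the lattice with basis $\lambda,\ \beta\lambda+\mu$, where $\mu\perp\lambda$ and $\det(\lambda,\mu)=1/n$. Siegel's mean value formula [17], in unfolded form, states that for measurable $F\ge0$,

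$$
\mathbb E\sum_{\lambda\in L\text{ primitive}}F(\lambda,L)=\frac{6n}{\pi^2}\int_{\mathbb R^2}\int_0^1F(\lambda,L_{\lambda,\beta})\,d\beta\,d\lambda. \tag{1}
$$

(Both sides define invariant measures on the homogeneous space of pairs $(\lambda,L)$, and the usual form of the formula gives the constant.)

Let $\Pr_\lambda$ and $\mathbb E_\lambda$ refer to the random lattice $L_{\lambda/j,\beta}$, where $\beta$ is uniform and the integer $j\ge1$ has probability $6/(\pi j)^2$. Average over the translation $t$, and write each nonzero lattice vector as a multiple of a primitive one. This gives

$$
\begin{aligned}
\mathbb E\sum_{z\in\Lambda}F(z,L)&=n\int\mathbb E F(z,L)\,dz,\\
\mathbb E\sum_{z\ne z'\in\Lambda}F(z,z',L)&=n^2\iint\mathbb E_{z'-z}F(z,z',L)\,dz\,dz'.
\end{aligned}\tag{2}
$$

In particular, $\Lambda$ has the same first two moments as a Poisson sample, as is well known (see [11]). The count $\#(\Lambda\cap X)$ has mean and variance $n|X|$, so

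$$
\Pr[\Lambda\cap X=\emptyset]\le \frac1{n|X|}. \tag{3}
$$

We also use the following standard consequence of the norm bounds for Hecke operators.

**Fact 2.2** ([9]; see also [13]). *For a prime $p$ and a square-integrable function $f$ on lattices of a fixed density, let $T_pf(L)$ be the average of $f(p^{-1/2}L')$ over the $p+1$ sublattices $L'\subset L$ of index $p$. Then $\operatorname{Var}T_pf\le\kappa_p\operatorname{Var}f$ under the Haar measure, where $\kappa_p$ depends only on $p$ and tends to $0$ as $p\to\infty$.*

### 2.2 The Structure of Figures That Are Far from Convex

In Sections 2.2 and 2.3, the figure is $\epsilon$-far from convex and $\epsilon\le\epsilon_0$, a sufficiently small absolute constant. Put $\tau=\epsilon^{9/8}$.

**Definition 2.1.** *A point is* central *if it is the intersection of two lines whose four quadrants each have black area at least $\tau$. For a point $z$, let $V(z)$ be the set of vectors $v$ such that $z+iv,\ z+jv,\ z+kv$ are black, white, and black for some integers $i<j<k$.*

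Central points are the black-central points of [4, 5], with a different threshold. If $z\in\Lambda$ and $L$ meets $V(z)$, then $\Lambda$ contains a witness.

**Lemma 2.3 (Structure Lemma).** *Suppose that every triangle with central vertices has white area less than $\tau$. Then, after an affine map of determinant 1, there are numbers $\epsilon\lesssim h\le\ell\lesssim1$, a set $D$ of diameter $O(1)$, and origin-centered rectangles $R(z)$, $z\in D$, with half-sides $\ell$ and $h$, such that the following hold for $u=\ell h$.*

1. *$|D|\gtrsim\epsilon^{9/8}$ and $u|D|\gtrsim\epsilon^{5/2}$.*
2. *$|V(z)\cap R(z)|\gtrsim u$ for all $z\in D$.*
3. *Let $\alpha(z,z')\in[0,\pi/2]$ be the angle between the long sides of $R(z)$ and $R(z')$, and put*
$$d_1(z,z')=1+\|z-z'\|/\ell,\qquad d_2(z,z')=1+\alpha(z,z')\,\ell/h.$$
*Then $|\{z'\in D:d_i(z,z')\le t\}|\lesssim tu$ for all $z\in D$, $t\ge1$, and $i=1,2$.*

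*Proof.* Let $\theta=1/288$, and let $K\subseteq U$ be a compact convex set maximizing $\theta|K|-|K\setminus C|$. It exists by Blaschke's selection theorem. It is also a maximizer among all bounded convex sets, since intersecting with $U$ does not decrease the objective. Thus, for bounded convex $K'$,

$$
\begin{aligned}
K'\subseteq K&\implies\text{at most a $\theta$ fraction of $K\setminus K'$ is white},\\
K'\supseteq K&\implies\text{at least a $\theta$ fraction of $K'\setminus K$ is white}.
\end{aligned}\tag{4}
$$

**Claim 2.4.** *After an affine map of determinant 1, we have $B(o,r)\subseteq K\subseteq B(o,2r)$ for some $o$ and $0<r\le1$. Moreover, the black area outside $B(o,c_1r)$ is at most $12\tau$, where $c_1$ is an absolute constant.*

*Proof.* As in [5], an open half-plane of black area greater than $4\tau$ contains a central point. Indeed, some parallel line inside it has black area at least $2\tau$ on each side. By the Ham Sandwich Theorem, a second line bisects both parts. Since $|C|\ge\epsilon>8\tau$, no line contains all central points.

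Choose a triangle $\Delta$ with central vertices whose area is at least half the supremum. Every central point has barycentric coordinates at least $-2$ with respect to $\Delta$. So all central points lie in a triangle $\Delta'$ of area $49|\Delta|$, and the black area outside $\Delta'$ is at most $12\tau$. In particular, $|\Delta|\gtrsim\epsilon$.

By optimality, $\theta|K|\ge\theta|\Delta|-\tau$, so $|K|\ge|\Delta|/2$. By (4), $|K\cap\Delta'|\ge(1-\theta)|K|-12\tau\ge|K|/2$. John's theorem gives the stated normalization of $K$. Now $\Delta'$ has area $O(r^2)$ and meets $B(o,2r)$ in area $\Omega(r^2)$. Hence its width is $\Omega(r)$ and its diameter is $O(r)$, so it lies in $B(o,c_1r)$. ∎

For $w\in\operatorname{int}K$, let
$$M(w)=\{v:w+v\in K\text{ and }w-v\in K\}.$$
This set is convex and symmetric, and $w+M(w)$ is the *Macbeath region* of $w$. Nearby regions are comparable:

$$
w\in x+\tfrac12M(x)\implies \tfrac12M(x)\subseteq M(w)\subseteq\tfrac32M(x). \tag{5}
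$$

The first inclusion follows from the convexity of $M(x)$. For the second, write $w=x+a$ and note that $x=\frac23w+\frac13(x-2a)$ with $x-2a\in K$.

We will use the following averaging inequality twice. Given a measurable set $Z$ and a measurable map $z\mapsto z^*\in\operatorname{int}K$, let $Z_w=\{z\in Z:w\in z^*+\frac12M(z^*)\}$. By (5) and Fubini's theorem,

$$
\int_{\operatorname{int}K}\frac{|Z_w|}{|M(w)|}\,dw\ \ge\ \int_Z\frac{|M(z^*)|/4}{9|M(z^*)|/4}\,dz=\frac{|Z|}9. \tag{6}
$$

Call a point $z$ *$\Gamma$-good* if it has an *anchor* $w\in\operatorname{int}K$ such that
$$z-w\in\Gamma M(w)\qquad\text{and}\qquad|V(z)\cap\Gamma M(w)|\ge|M(w)|/\Gamma.$$

**Claim 2.5.** *Every white point $w\in\operatorname{int}K$ is 2-good.*

*Proof.* We cover the Macbeath region by a cap of comparable area (compare [2]). By John's theorem, there are affine coordinates in which $w=0$ and $B(0,1)\subseteq M\subseteq B(0,\sqrt2)$, where $M=M(w)=K\cap(-K)$.

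The polar body $K^\circ$ contains $0$, and $\operatorname{conv}(K^\circ\cup-K^\circ)=M^\circ\supseteq B(0,1/\sqrt2)$. So $K^\circ$ has width at least $1/\sqrt2$. The inradius of a planar convex body is at least a third of its width, so $K^\circ$ contains a disk $B(y,1/(3\sqrt2))$. That is,
$$y\cdot x+\frac{\|x\|}{3\sqrt2}\le1\qquad\text{for all }x\in K.$$

The cap $\{x\in K:y\cdot x\ge-1\}$ therefore contains $M$ and lies in $B(0,6\sqrt2)$. Its area is at most $72|M|$. By (4), the white area in $M$ is at most $72\theta|M|=|M|/4$. Thus $w+v$ and $w-v$ are both black for at least half of the vectors $v\in M$, and $w$ is its own anchor. ∎

**Claim 2.6.** *All black points of $B(o,c_1r)\setminus K$, except for a set of area $O(|K\setminus C|)$, are $O(1)$-good.*

*Proof.* Fix such a point $z$ and take it as the origin. By (4), the region $P=\operatorname{conv}(K\cup\{0\})\setminus K$ has white area at least $\theta|P|$. For nonzero $y\in P$, let $\hat y=\rho(y)y$ be the point where the ray through $y$ enters $K$, so that $\rho(y)>1$. Call $y$ *thick* if $(1+3\gamma)\hat y\in\operatorname{int}K$.

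*Most points are thick.* We show that, for a small absolute constant $\gamma<1/4$, the points that are not thick have area at most $\theta|P|/4$. The ray through $o$ cuts $P$ into two parts, which we treat separately. Take linear coordinates in which this ray is the positive vertical axis and the tangent ray bounding the part is the positive horizontal axis. Scale so that these rays enter $K$ at $(0,1)$ and $(1,0)$.

The part is then the region under a decreasing convex function $f$ on $[0,1]$, with $f(0)=1$ and $f(1)=0$. Since $B(o,r)\subseteq K$ and $\|o\|\le c_1r$, the set $K$ contains $(0,1+c)$ for $c=1/c_1$. Hence $(a,b)\in\operatorname{int}K$ whenever $0<a<1$ and $f(a)<b<(1+c)(1-a)$.

Put $\kappa=\theta/16$. Because $f(a)\le1-a$, we can choose $\gamma$, depending only on $c$ and $\kappa$, so that $(1+3\gamma)(a,f(a))\in\operatorname{int}K$ for all $0<a\le1-\kappa$. The points on the remaining rays, apart from the vertical axis, have height at most $f(1-\kappa)\le2\kappa f(1/2)$. The part has area at least $f(1/2)/2$, so they form at most a $4\kappa=\theta/4$ fraction of it.

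*Choosing a progression.* The points with $\rho(y)>2/\sqrt\theta$ form a scaled copy of $P$ of area $\theta|P|/4$. So the white thick points with $\rho(y)\le2/\sqrt\theta$ have area at least $\theta|P|/2$. Let $m=\lceil1/\gamma\rceil$. For each such point $y$, there is an integer $j$ with $m<j\lesssim1$ and
$$(1+\gamma)\rho(y)\le j/m\le(1+2\gamma)\rho(y).$$
One value of $j$ works for a set $Y$ of these points with $|Y|\gtrsim|P|$. Let $Z=\frac jmY\subseteq\operatorname{int}K$. If $x\in Z$ is black, then $x/j\in V(z)$, because $0$, $\frac mjx$, $x$ are black, white, and black.

*Finding an anchor.* Each $x\in Z$ equals $t\hat y$ for a thick $y$ and some $t\in[1+\gamma,1+2\gamma]$. Thus $\gamma\hat y\in M(x)$, and
$$x-z\in(2/\gamma)M(x). \tag{7}$$
A supporting line at $\hat y$ gives a linear functional $\phi$ with $\phi(\hat y)=1$ and $\phi\ge1$ on $K$. (Thickness ensures that this line strictly separates $0$ from $\operatorname{int}K$.) On $x+M(x)$ we have $\phi\le2t-1<2$, so $x+M(x)\subseteq2P$.

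Apply (6) to $Z$ with $x^*=x$. The integrand vanishes outside $2P$, and $|Z|\gtrsim|2P|$. So some $w$ satisfies $|Z_w|\ge c_2|M(w)|$, for an absolute constant $c_2>0$. By (5) and (7),
$$Z_w-z\subseteq(4/\gamma)M(w),\qquad w-z\in(4/\gamma+1)M(w).$$
If at least half of $Z_w$ is black, then $z$ is $O(1)$-good with anchor $w$.

*The exceptional points.* Otherwise, (5) and (7) give $\psi(z)\ge c_2/8$, where
$$\psi(z)=\int_{\operatorname{int}K\setminus C}\frac{\mathbf 1[x-z\in(2/\gamma)M(x)]}{|M(x)|}\,dx.$$
Now let $z$ vary. Since $\int\psi=(2/\gamma)^2|K\setminus C|$, the claim follows from Markov's inequality. ∎

We have $|K\setminus C|+|C\setminus K|\ge\epsilon$. By Claims 2.4–2.6, for an absolute constant $\Gamma\ge2$, the $\Gamma$-good points have area at least
$$\max\{|K\setminus C|,\ \epsilon-12\tau-O(|K\setminus C|)\}\gtrsim\epsilon.$$
By (5), after tripling $\Gamma$ we may require anchors to have rational coordinates. We now call points with such an anchor *good*. Let $z^*$ be the first anchor of $z$ in a fixed enumeration of $\mathbb Q^2$; this choice is measurable.

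Let $R(z)\supseteq\Gamma M(z^*)$ be an origin-centered rectangle of area $O(|M(z^*)|)$, determined by $z^*$, whose half-sides $\ell(z)\ge h(z)$ are powers of 2. To obtain it, align the long side with a longest vector of $M(z^*)$ and round up both half-sides. Then $|V(z)\cap R(z)|\gtrsim|R(z)|$. Also $\ell(z)\lesssim1$, and the set of good points has diameter $O(1)$.

**Claim 2.7.** *Let $Z$ be a measurable set of good points.*

*(a) If $S$ is a measurable set containing $R(z)$ for all $z\in Z$, then $|Z|\lesssim|S|$.*

*(b) If $Z$ lies in a disk of radius $\rho$, and $\ell(z)\le\rho$ and $h(z)\le h$ on $Z$, then $|Z|\lesssim\rho h$.*

*Proof.* Let $W=\bigcup_{z\in Z}\big(z^*+\frac12M(z^*)\big)$. By (5), $Z_w\subseteq w+(2\Gamma+1)M(w)$, so (6) gives $|Z|\lesssim|W|$. Moreover, if $z\in Z_w$, then $M(w)\subseteq R(z)$ and $\|w-z\|\le2\ell(z)$.

(a) We compare two Jacobians, in the spirit of Holditch's theorem. Let $b$ be an arc length parametrization of $\partial K$, and put
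$$F(t,t')=\tfrac12\big(b(t)+b(t')\big),\qquad G(t,t')=\tfrac12\big(b(t)-b(t')\big).$$
These Lipschitz maps have the same absolute Jacobian. By the intermediate value theorem, every $w\in W$ is the midpoint of a chord. Half of that chord is a vector of $M(w)\subseteq S$, so $W\subseteq F(G^{-1}(S))$.

The length of a chord in a fixed direction is a concave function of its offset. Hence $v\ne0$ has at most two preimages under $G$, unless $2v$ is a longest chord in its direction or $v$ is parallel to a segment in $\partial K$. These exceptions form a null set. The area formula now gives $|W|\le2|S|$.

(b) The set $W$ lies in a disk $B$ of radius $3\rho$. Since $M(w)$ contains the origin-centered disk of radius $\operatorname{dist}(w,\partial K)$, each $w\in W$ is within distance $h$ of $\partial K$. It is therefore within distance $h$ of the boundary of $K\cap B$. This convex set has perimeter at most $6\pi\rho$, so $|W|\le6\pi\rho h$. ∎

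By Claim 2.7, the good points with $\ell(z)<\ell_0$ have area $O(\ell_0^2)$, and those with $h(z)<h_0$ have area $O(h_0)$. Choose powers of two $\ell_0=\Theta(\sqrt\epsilon)$ and $h_0=\Theta(\epsilon)$ so that the remaining good points have area $\Omega(\epsilon)$. Classify these points by $(\ell(z),h(z))=(2^a\ell_0,2^bh_0)$, where $a,b\ge0$.

Since $\sum_{a,b}2^{-(a+b)/12}$ converges, some class $D$ has $|D|\gtrsim\epsilon\,2^{-(a+b)/12}$. For this class, $u=\Theta(2^{a+b}\epsilon^{3/2})$ and $u\lesssim1$, which gives Item 1. Item 2 holds by construction.

For Item 3, the points with $d_1(z,z')\le t$ lie in a disk of radius $t\ell$, so Claim 2.7(b) applies. If $d_2(z,z')\le t$, then $R(z')$ lies in the rectangle aligned with $R(z)$ that has half-sides $2\ell$ and $(t+1)h$, so Claim 2.7(a) applies. This completes the proof of Lemma 2.3. ∎

### 2.3 Finding a Witness with Constant Probability

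In this subsection, $n=\epsilon^{-5/4}$. We first bound the correlation between two points of $D$.

**Lemma 2.8.** *In the setting of Lemma 2.3, suppose that $\eta=nu\le1$. Let $z\ne z'$ be points of $D$, let $\lambda=z'-z$, and write $d_i=d_i(z,z')$. Let $E$ be the event that each of $R=R(z)$ and $R'=R(z')$ contains a nonzero vector of $L$. Then*
$$\Pr\nolimits_\lambda[E]\lesssim\eta^2+\eta\,(d_1^{-1}+d_2^{-1})\log^3n+d_1^{-2}+d_2^{-2}.$$

*Proof.* Two strips of half-width $h$ crossing at angle $\alpha$ meet in a set of diameter $O(h/\alpha)$. Hence $R\cap R'$ has diameter $O(\ell/d_2)$ and area $O(u/d_2)$. We begin by fixing the primitive vector.

**Claim 2.9.** *Let $\lambda_0\notin R\cap R'$ and $\|\lambda_0\|\lesssim1$. For $L=L_{\lambda_0,\beta}$ with uniform $\beta$,*
$$\Pr[E]\lesssim\eta^2+\eta/d_2+\eta\min\{1,\ell/\|\lambda_0\|\}\log^2n.$$

*Proof.* Use linear coordinates in which $\lambda_0=(1,0)$ and $L=\{(i+q\beta,q):i,q\in\mathbb Z\}$. Areas are multiplied by $n$, so $R$ and $R'$ now have area $4\eta$.

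Let $S$ be a symmetric convex body not containing $\lambda_0$. It meets the horizontal axis in $[-a,a]$ with $a<1$. Let $Q$ be its largest vertical coordinate. Then $2aQ\le|S|$, and supporting lines at $(\pm a,0)$ show that, for some $\sigma$,
$$S\subseteq\{(x,y):|x-\sigma y|\le a,\ |y|\le Q\}.$$
For each integer $1\le q\le Q$, the lattice has a point of $S$ at height $q$ with probability at most $2a$. By symmetry, $S$ contains a nonzero lattice vector with probability at most $|S|$.

It follows that $\Pr[E]\le4\eta$, which suffices when $\|\lambda_0\|\le2\ell$. It also follows that $R\cap R'$ contains a nonzero lattice vector with probability $O(\eta/d_2)$. If $R$ and $R'$ contain parallel nonzero lattice vectors, then the shorter one lies in both. It remains to count nonparallel pairs when $\|\lambda_0\|>2\ell$.

In this case $\lambda_0$ lies in neither rectangle. Let $(a,Q,\sigma)$ and $(a',Q',\sigma')$ be their parameters, so that $aQ,\,a'Q'\le2\eta$ and $Q,Q'\lesssim n$. Assume that $Q\le Q'$, and put $\omega=|\sigma-\sigma'|$. Both rectangles have points at height $Q$, and these points are at least $\omega Q-a-a'$ apart. A horizontal unit has original length $\|\lambda_0\|$, while all vectors in the rectangles have original length $O(\ell)$. Hence
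$$\omega Q\lesssim\ell/\|\lambda_0\|. \tag{8}$$

Suppose that $(i+q\beta,q)\in R$ and $(i'+q'\beta,q')\in R'$ are not parallel, where $q,q'\ge1$. Let $k=\pm(iq'-i'q)$, taking the plus sign when $\sigma\ge\sigma'$. Then $k$ is a nonzero multiple of $g=\gcd(q,q')$. It is also, up to sign, the determinant of the two vectors. So $|k|\lesssim n$ and
$$|k-\omega qq'|\le b,\qquad\text{where } b=aq'+a'q. \tag{9}$$

Given $(q,q',k)$, the solutions $(i,i')$ form $g$ classes modulo $(q,q')$. Each class confines $\beta$ modulo 1 to an interval of length at most $2\min\{a/q,a'/q'\}$. Thus the triple $(q,q',k)$ occurs with probability at most
$$2g\min\Big\{\frac aq,\frac{a'}{q'}\Big\}\le\min\Big\{\frac{4gaa'}b,\ \frac{2ga'}{q'}\Big\}. \tag{10}$$

*Triples with $b\ge g/2$.* For each pair $(q,q')$, at most $4b/g$ values of $k$ satisfy (9). These triples contribute at most $16aa'QQ'\le64\eta^2$.

*Triples with $b<g/2$.* Here $|k|>2b$, so (9) implies $k>0$ and $k/2\le\omega qq'\le3k/2$. Fix $g$, $q$, and $k$. The possible values of $q'$ are within a factor 3 of each other, so their values of $b$ lie in some range $[b_0,3b_0]$. By (9), these $q'$ are multiples of $g$ in an interval of length $6b_0/(\omega q)$. By (10), together they contribute at most
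$$\frac{6b_0}{\omega qg}\cdot\frac{4gaa'}{b_0}+\frac{4ga'\omega q}{k}\ \lesssim\ \frac{aa'}{\omega q}+\frac{ga'\omega q}{k}.$$

Summing over the positive multiples $k$ of $g$ with $k\le2\omega qQ'$ and $k\lesssim n$ gives $O(aa'Q'/g+a'\omega q\log n)$. There are at most $Q/g$ choices of $q$. So the total contribution is at most a constant times
$$\sum_{g\le Q}\Big(\frac{aa'QQ'}{g^2}+\frac{a'\omega Q^2\log n}{g}\Big)\lesssim\eta^2+\eta\,\omega Q\log^2n,$$
where we used $a'Q\le a'Q'\le2\eta$. Now apply (8). ∎

To prove the lemma, take $\lambda_0=\lambda/j$ with probability $6/(\pi j)^2$. By the bound on the diameter of $R\cap R'$,
$$\Pr[\lambda/j\in R\cap R']\lesssim\min\Big\{1,\frac{\ell}{d_2\|\lambda\|}\Big\}\lesssim d_1^{-2}+d_2^{-2}.$$
For all other $j$, use Claim 2.9 together with
$$\sum_{j\ge1}j^{-2}\min\{1,j\ell/\|\lambda\|\}\lesssim\frac{1+\log d_1}{d_1}\lesssim\frac{\log n}{d_1}.$$
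This completes the proof of Lemma 2.8. ∎

**Lemma 2.10.** *A random grid of density $n=\epsilon^{-5/4}$ contains a witness with probability at least an absolute constant $c_3>0$.*

*Proof.* First suppose that some triangle with central vertices has white area at least $\tau$. Consider its white part and the black parts of the twelve quadrants at its vertices. By (3), the grid meets all thirteen sets with probability at least $1-13\epsilon^{1/8}$. In that event, the hull of the black grid points contains the three vertices, and hence a white grid point.

Otherwise, apply Lemma 2.3 and put $\eta=\min\{1,nu\}$. Let $X$ count the points $z\in\Lambda\cap D$ for which $L$ meets $V(z)\cap R(z)$. It suffices to show that $\Pr[X>0]\gtrsim1$.

By (1) and Item 2, the expected number of primitive vectors in $V(z)\cap R(z)$ is $\Omega(nu)$. This number never exceeds $2+8nu$. Indeed, if $L\cap R(z)$ is collinear, it has at most two primitive vectors, and otherwise the bound follows from Pick's formula. So $L$ meets $V(z)\cap R(z)$ with probability $\Omega(\eta)$. By (2) and Item 1,
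$$\mathbb EX\gtrsim n|D|\eta\gtrsim1.$$

If $\eta=1$, then (2) gives $\mathbb E[X(X-1)]\le(n|D|\eta)^2$. Suppose now that $\eta=nu$. Since $d_1,d_2\lesssim n$ on $D$, summing Item 3 over dyadic ranges gives, for each $z\in D$,
$$\int_Dd_i^{-1}\,dz'\lesssim u\log n,\qquad\int_Dd_i^{-2}\,dz'\lesssim u.$$
By (2) and Lemma 2.8,
$$
\begin{aligned}
\mathbb E[X(X-1)]&\lesssim n^2|D|\big(\eta^2|D|+\eta u\log^4n+u\big)\\
&=(n|D|\eta)^2\Big(1+\frac{\log^4n}{n|D|}+\frac1{n^2u|D|}\Big).
\end{aligned}
$$
By Item 1, $n|D|\gtrsim\epsilon^{-1/8}$ and $n^2u|D|\gtrsim1$, so the last factor is $O(1)$. In both cases $\mathbb EX^2\lesssim(\mathbb EX)^2$, and hence $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\gtrsim1$. ∎

### 2.4 Amplification within One Lattice

We extend Fact 2.2 to translated lattices by a short Fourier argument. See [18] for related Hecke equidistribution results.

**Lemma 2.11.** *Let $p$ be a prime. If a random grid of density $n$ contains a witness with probability at least $c$, then a random grid of density $pn$ contains one with probability at least $1-(\kappa_p+4/p)/c^2$.*

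*Proof.* Let $L$ be a Haar lattice of density $pn$, and let $L'$ be a uniformly random sublattice of index $p$. The group $\mathrm{SL}_2(\mathbb R)$ acts transitively on such pairs, so they carry only one invariant probability measure. Consequently $L'$ is Haar distributed. Moreover, given $L'$, the dual lattice $L^*$ is uniform among the $p+1$ sublattices of index $p$ in $L'^*$.

Let $F(L'+t)$ indicate that $L'+t$ contains a witness, and expand
$$F(L'+t)=\sum_{\xi\in L'^*}\hat F(L',\xi)e^{2\pi i\xi\cdot t},\qquad\text{so that }\sum_\xi|\hat F(L',\xi)|^2\le1.$$
Let $H(L+t)$ be the average of $F(L'+t+v)$ over all $L'$ and all $v\in L/L'$. Then $\mathbb EH\ge c$, and $H=0$ whenever $L+t$ has no witness. By Chebyshev's inequality, it suffices to show that $\operatorname{Var}H\le\kappa_p+4/p$.

Averaging over $v$ keeps only the frequencies in $L^*$. Therefore
$$\operatorname{Var}H=\operatorname{Var}\big(\operatorname{avg}_{L'}\hat F(L',0)\big)+\mathbb E\sum_{\xi\in L^*\setminus\{0\}}\big|\operatorname{avg}_{L'}\hat F(L',\xi)\big|^2.$$
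The first term is at most $\kappa_p$ by Fact 2.2.

Call a triple $(L,L',\xi)$ *ordinary* if $L^*\cap\mathbb R\xi=L'^*\cap\mathbb R\xi$. Given $L$ and a nonzero $\xi\in L^*$, exactly one $L'$ gives a triple that is not ordinary. Separating this one from the average, we obtain
$$\big|\operatorname{avg}_{L'}\hat F(L',\xi)\big|^2\le\operatorname{avg}_{L'}\Big[\Big(\frac2{p+1}+2\cdot\mathbf 1[\text{ordinary}]\Big)|\hat F(L',\xi)|^2\Big].$$
Given $L'$ and a nonzero $\xi\in L'^*$, exactly one of the $p+1$ choices of $L$ gives an ordinary triple. Sum over $\xi$ and take expectations, conditioning on $L'$. This bounds the second term by $4/(p+1)$. ∎

*Proof of Theorem 2.1.* Choose a prime $p$ with $(\kappa_p+4/p)/c_3^2\le\delta$, and let $c_\delta=p\,\epsilon_0^{-5/4}$. If $n\ge c_\delta\epsilon^{-5/4}$, then $\epsilon'=(n/p)^{-4/5}$ is at most $\min\{\epsilon,\epsilon_0\}$. The figure is $\epsilon'$-far from convex, so Lemma 2.10 applies at density $n/p$. Now apply Lemma 2.11. ∎

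**Sample and Time Complexity.** By (2), Algorithm 1 examines $n=O(\epsilon^{-5/4})$ points in expectation. For $U=[0,1]^2$ and unit-cost real arithmetic, its expected running time is also $O(n)$. Generate a reduced basis of $L$ from the standard fundamental domain. The grid rows parallel to a shortest vector are $\Omega(n^{-1/2})$ apart, so only $O(\sqrt n)$ of them meet $U$. Listing the points row by row yields them in sorted order. Andrew's algorithm [1] and one merge then implement Step 3 in linear time.

**Corollary 2.12.** *Let $\nu$ be any absolutely continuous distribution on $\mathrm{SL}_2(\mathbb R)$, for example one supported in a tiny neighborhood of the identity. Theorem 2.1 holds for the grid $n^{-1/2}g(\mathbb Z^2+t)$, where $g\sim\nu$ and $t$ is uniform in $[0,1)^2$, with a constant depending on $\nu$ and $\delta$.*

*Proof.* The lattice $g\mathbb Z^2$ has a density $f$ with respect to the Haar measure. Choose $T$ with $\int_{f>T}f\le\delta/2$, and apply Theorem 2.1 with failure probability $\delta/(2T)$. ∎

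## 3 The Pairwise Independent Tester for Convexity

A random grid has the correct pair statistics, but its number of points in $U$ is random and unbounded. In this section, we pad it to meet Definition 1.1 exactly.

**Theorem 3.1.** *There is a pairwise independent $\epsilon$-tester for convexity with 1-sided error and $O(\epsilon^{-5/4})$ samples.*

*Proof.* Let $\Lambda$ be a random grid of density $n=c_{1/6}\,\epsilon^{-5/4}$. Put $S=\Lambda\cap U$ and $N=\#S$. By (2), $\mathbb EN=n$ and $\mathbb E[N(N-1)]=n^2$. Let $s$ be a sufficiently large constant multiple of $n$, rounded to an integer.

Let $f$ be the density of the measure $X\mapsto\mathbb E[\max\{s-N,0\}\cdot\#(S\cap X)]$ on $U$. Then $0\le f\le sn$. Define
$$I=\int_Uf,\qquad J=\mathbb E\big[(s-N)(s-N-1)\mathbf 1_{N\le s}\big],\qquad\phi=1+\frac{I-f}J.$$
By Markov's inequality, $J\gtrsim s^2$. So $J\ge sn$, and $\phi$ is a probability density on $U$. Choose one of the following procedures with probability proportional to its weight, and list the resulting $s$ points in random order.

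1. With weight $\Pr[N\le s]$: draw $S$ conditioned on $N\le s$, and add $s-N$ independent points of density $\phi$.
2. With weight $\mathbb E[N(N-1)\mathbf 1_{N>s}]/(s(s-1))$: draw $S$ with its distribution biased by $N(N-1)\mathbf 1_{N>s}$, and keep a uniformly random subset of size $s$.
3. With weight $I^2/(Js(s-1))$: draw $s$ independent points of density $f/I$.

We compute the weighted density of ordered pairs $(x,y)$ of sample points. Pairs within $S$, from the first two procedures together, contribute $n^2$ by (2). The remaining pairs contribute
$$f(x)\phi(y)+\phi(x)f(y)+J\phi(x)\phi(y)+\frac{f(x)f(y)}J=J\Big(1+\frac IJ\Big)^2.$$
The total is constant, so every two points of the list are independent and uniform.

The tester rejects exactly when the list contains a witness. The last two weights are $O(n^2/s^2)$. By Theorem 2.1, an $\epsilon$-far figure is rejected with probability at least
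$$\frac{5/6-n/s}{1+O(n^2/s^2)}\ge\frac23.\qquad∎$$

## 4 The Lower Bounds

In this section, $U=[0,1]^2$ and $\epsilon$ is sufficiently small.

**Theorem 4.1.** *Every pairwise independent $\epsilon$-tester for convexity, even with 2-sided error, needs $\Omega(\epsilon^{-5/4})$ samples.*

*Proof.* We use the construction of [5, Section 4.2] unchanged. It has $m=\lceil\epsilon^{-1/2}/2\rceil$ disjoint triangles, called teeth, each of area at most $8/m^3$. It gives two distributions, one on convex figures and one on $\epsilon$-far figures, with the same fixed coloring outside the teeth. Under both, the teeth are colored independently, and almost every point of a tooth is black with probability $1/2$.

Unless two samples lie in one tooth, the labels are identically distributed in the two cases. By pairwise independence, this exception has probability at most $\binom s2m(8/m^3)^2\lesssim s^2\epsilon^{5/2}$. For the tester to succeed, this must be at least $1/3$. ∎

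The next theorem extends the lower bound of [4] from independent to 3-wise independent samples.

**Theorem 4.2.** *Every 3-wise independent $\epsilon$-tester for convexity with 1-sided error needs $\Omega(\epsilon^{-4/3})$ samples.*

*Proof.* Let $B$ be the disk of radius $1/4$ about the center $o$ of $U$. Let $C$ be the union of two regular $m$-gons circumscribed about $B$, one rotated by $\phi=\pi/m$ relative to the other. The rays through their vertices form $2m$ sectors.

In the sector between consecutive vertices $p$ and $p'$, the two boundaries cross at a point $q$ with $\|q-o\|=1/(4\cos(\phi/2))$. The midpoint of $pp'$ is at distance $\cos(\phi/2)/(4\cos\phi)$ from $o$, which is larger by $\Theta(\phi^2)$. So the triangle $pqp'$ has white interior and area $\Theta(m^{-3})$.

Let $q'$ be the reflection of that midpoint in $q$. Up to an affine map, the black part of the triangle $pq'p'$ is a fixed nonconvex quadrilateral. Every convex set therefore differs from $C$ on a constant fraction of this triangle. Summing over the sectors, we see that $C$ is $\epsilon$-far from convex for a suitable $m=\Theta(\epsilon^{-1/2})$.

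A sample without a witness is consistent with a convex polygon with rational vertices. There are only countably many such polygons, so a tester with 1-sided error almost surely does not reject without a witness.

Suppose that a white sample $w$ lies in the hull of the black samples. Then $w$ lies in a triangle $obb'$, where $b$ and $b'$ are black samples. They are distinct, since every segment from $o$ to a black point is black. The segment $bb'$ misses $B$: otherwise, it would split the triangle into two parts, each inside one of the polygons. Hence $b$ and $b'$ subtend an angle of at most $2\phi$ at $o$.

It follows that $w,b,b'$ lie in three consecutive sectors of the annulus between $B$ and the circle through the vertices. There are $2m$ such regions, each of area $O(m^{-3})$. By 3-wise independence, a witness appears with probability $O(s^3m^{-8})=O(s^3\epsilon^4)$. This must be at least $2/3$. ∎

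## 5 Conclusion and Open Problems

We showed that testing convexity from pairwise independent uniform samples takes $\Theta(\epsilon^{-5/4})$ points, and that one random lattice attains this bound with 1-sided error. Thus the hard instances of [5] are optimal in the model where only their two-point argument is available. For 1-sided error, full independence makes the task polynomially more expensive.

Our analysis uses random shears and stretches of the grid. Does a square grid that is only rotated and translated at random, as in [3], also expose every $\epsilon$-far figure with $O(\epsilon^{-5/4})$ points? Two points of such a grid leave no continuous parameter free, so Claim 2.9 would need a different proof. It would also be interesting to determine the dimensions in which a random lattice outperforms independent samples.
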